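# The Price of Partial Migration to SDN: Almost Tight Bounds for Symmetric Networks with Polynomial Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Software Defined Networking (SDN) is deployed a few routers at a time, while the other routers keep their static forwarding tables. We ask how close such a hybrid network can stay to optimal traffic engineering when only $k$ routers are upgraded. For every connected network with $n$ routers, $m$ links and symmetric capacities, we construct one setting of link weights and one upgrade order, both independent of the traffic. For every $k$, the first $k$ routers in the order let the controller route every traffic matrix within a factor $\beta m/(k+1)$ of the optimal maximum link utilization. Here $\beta=n^{o(1)}$ if the ratio between link capacities is polynomial in $n$, and $\beta$ is polylogarithmic if that ratio is polylogarithmic. Forwarding is destination based and loop free, with no tunnels or tags. The bound is optimal up to $O(\beta)$: some planar networks force a factor $m/(3(k+1))$ for every placement and all static loop-free legacy tables. No such guarantee holds in directed networks.**

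***Index Terms*—Hybrid SDN, incremental deployment, traffic engineering, competitive ratio, destination-based routing**

## I. Introduction

### A. Hybrid SDN: What Does a Partial Upgrade Buy?

In a hybrid SDN, programmable routers work alongside conventional (CN) routers. A controller can change the tables of the former in every scheduling cycle. The latter run a protocol such as OSPF, whose configuration operators prefer to leave alone.

He and Song [1] obtain near-optimal traffic engineering (TE) in such networks by assuming that every CN router also accepts new flow-splitting ratios from the controller. This makes all routers adaptive. It leaves open the question on which a migration depends: *how many routers have to be adaptive, and how much is lost if the others never change?*

### B. Traffic Engineering with Static CN Routers

We let the operator set the link weights once and upgrade $k$ routers, knowing only the topology and the capacities. Afterwards, only these $k$ routers react to the traffic. The *competitive ratio* of the deployment is the worst ratio, over all traffic matrices, between the best maximum link utilization it can achieve and the optimum of a fully upgraded network.

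The ratio is $1$ for $k=n$, and it can be $\Omega(n)$ for $k=0$ [7]. We determine its worst-case behavior in between, up to a factor that is subpolynomial for polynomially bounded capacities.

### C. Contributions

Let $U$ be the ratio of the largest to the smallest link capacity. Our bounds involve the overhead

$$\beta=\exp\Big(O\big(q+\sqrt{q\ln U}\big)\Big),\qquad q=\ln\ln(8nU). \tag{1}$$

Thus $\beta=\exp(O(\sqrt{\log n\log\log n}))$ if $U\le n^{O(1)}$, and $\beta=\log^{O(1)}n$ if $U\le\log^{O(1)}n$.

Firstly, every connected network with symmetric capacities has fixed link weights and an upgrade order whose first $k$ routers achieve competitive ratio $\beta m/(k+1)$, for all $k$ simultaneously (Theorem 3). Hence $\beta m/\rho$ upgrades suffice for any target ratio $\rho$. The guarantee extends to the source redirection and background traffic of [1].

Secondly, we prove a repair theorem for graphs with non-uniform capacities (Theorem 2). If every link is rarely overloaded, then all overloads can be bypassed through a subgraph in which every link rarely appears. The bypasses never reverse a hop that a CN router has to make.

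Thirdly, we prove lower bounds. Some planar networks of maximum degree three force ratio $m/(3(k+1))$ (Theorem 4). For $k\ge\sqrt n$ and single next hops at CN routers, our bound is tight up to logarithmic factors on every unit-capacity cubic expander (Theorem 5). In directed networks the ratio can be $\Omega(\sqrt m)$ even with $k=\Omega(m)$ (Theorem 6).

Section II reviews earlier work, and Section III explains the design. Section IV gives the model and two known tools. Sections V and VI develop the algorithms, Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Works

Agarwal, Kodialam and Lakshman [2] study the model in which CN routers follow shortest paths and SDN routers split traffic. They optimize the routing for a given placement. Experiments in [2]–[4] suggest that a few well-placed SDN routers give much of the benefit of a full upgrade. Poularakis *et al.* [5] approximate the best upgrade schedule for programmable traffic and path flexibility. Panopticon [6] steers traffic through SDN switches using VLANs. We know of no earlier bound that trades the number of upgrades against the loss in link utilization for all traffic matrices.

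Oblivious routing achieves a polylogarithmic ratio without adaptation [8]–[11]. These schemes, and their compact [12] and semi-oblivious [13] variants, need routers to read more than the destination. Chiesa, Rétvári and Schapira [7] show that static loop-free destination-based routing can lose a factor $\Omega(n)$.

The closest techniques are ultrasparsifiers [14], [15], Mądry's $j$-trees [16] and their use in routing [17]. They approximate a graph, within roughly $m/k$, by a forest with a small additional part. They do not by themselves yield a hybrid routing. Their routes may traverse a long tree path in both directions for the same destination, which static CN routers cannot do. For equal capacities one can afford to upgrade these paths, so that case of our result is close to this literature. Non-uniform capacities are the main difficulty.

We use Räcke's two tree approximations [8], [11] as black boxes. Balancing the width of capacity classes against their number follows Alon *et al.* [20]. Our lower bounds adapt arguments from [7], [21] and [22] to partial deployment.

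## III. Routing Design: One Tree and a Few Bypasses

### A. CN: Forwarding on a Fixed Tree

We choose a spanning tree $T$, give its links weight $1$, and give all other links weight $n$. The unique shortest path between two routers is then their path in $T$.

Some choice of weights is unavoidable. Take an even ring of capacity-$U$ links with unit-capacity chords between opposite routers. Under hop-count weights, each CN router sends all traffic for its opposite over the chord. A single remaining CN router therefore forces ratio $U$.

### B. SDN: Bypassing Overloaded Links

SDN routers use the flow-splitting tables of [1]. A link between two SDN routers can carry traffic for any destination in either direction. We use such links to bypass the overloaded links of $T$.

The bypass links cannot simply be sampled independently. Consider two stars, each with $r$ long high-capacity legs, whose leg tips are joined by all $r^2$ unit links. A small random fraction of the unit links touches nearly every leg. To reach these links, traffic must travel outward on the legs, while the legs' own traffic must travel inward. Nearly every router would need an upgrade. Our algorithm therefore coordinates its choices across capacity scales.

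## IV. Traffic Engineering under Partial Deployment

### A. System Model and Notations

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and $m$ links. Link $e$ has capacity $c(e)\in[1,U]$ in each direction. The set of SDN nodes is $S$, and $\mathrm{next}_T(u,t)$ is the neighbor of $u$ toward $t$ in $T$. For a traffic matrix $D$, the controller solves

$$\begin{aligned}
\min_{f\ge0}\ &\lambda\\
\text{s.t. }&\textstyle\sum_t f_t(u,v)\le\lambda c(uv) &&\text{for each arc }(u,v),\\
&\textstyle\sum_v \big(f_t(u,v)-f_t(v,u)\big)=D(u,t)&&\text{for }u\ne t,\\
&f_t(u,v)=0&&\text{for }u\notin S\cup\{t\},\ v\ne \mathrm{next}_T(u,t).
\end{aligned}\tag{2}$$

Cancelling directed cycles in each $f_t$ preserves the constraints. Splitting in proportion to the resulting $f_t$ implements the solution with loop-free destination-based tables.

Let $\lambda_{T,S}(D)$ be the optimum of (2), and let $\lambda^*(D)$ be the optimum without the last constraint. The competitive ratio is

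$$\rho(T,S)=\sup_{D\neq0}\ \lambda_{T,S}(D)/\lambda^*(D).$$

It does not increase when $S$ grows.

The auxiliary graphs below are undirected multigraphs, and the *load* of an edge counts both directions. A pair of vertices *crosses* a set $X$ if exactly one of them lies in $X$. For weights $w$ on edges or pairs, $w(X)$ is the total weight crossing $X$. Likewise, $H(X)$ is the capacity of a graph $H$ across $X$.

### B. Random Spanning Trees

Let $N$ bound the numbers of vertices and edges of the graphs considered. For an edge $e$ of a spanning tree $T$ of $H$, let $X_{T,e}$ be one component of $T-e$, and put $\ell_T(e)=H(X_{T,e})$. Put $\ell_T(e)=0$ for $e\notin T$.

**Fact 1** ([11], [18], [19]). *For every connected $H$, one can compute in polynomial time a distribution on spanning trees with $\mathbb E\,\ell_T(e)\le\alpha c(e)$ for all $e$, where $\alpha=\log^{O(1)}N$.*

Theorem 1.1(ii) of [19] gives the factor $O(\log N)$.

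Suppose that demands $Q$ satisfy $Q(X)\le\kappa H(X)$ for all $X$. Routing each pair on a random tree then gives edge $e$ the expected load

$$\mathbb E_T\big[\mathbf 1_{e\in T}\,Q(X_{T,e})\big]\le\alpha\kappa\, c(e). \tag{3}$$

In particular, $Q$ can be routed fractionally with these loads. If $H$ is disconnected, the same holds component by component.

### C. Decomposition Trees

Consider a rooted tree $\mathcal T$ whose leaves are the vertices of $H$ and whose internal nodes have at least two children. We identify each tree edge with the set $C$ of leaves below it.

An *extension* of $X\subseteq V(H)$ is a set $\hat X$ of tree nodes with $\hat X\cap V(H)=X$. Write $\partial\hat X$ for the tree edges crossing $\hat X$. The tree path of any pair crossing $X$ meets $\partial\hat X$. Hence, for nonnegative weights $w$ on pairs of leaves,

$$w(X)\le\sum_{C\in\partial\hat X}w(C). \tag{4}$$

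**Fact 2** ([8]–[10]). *For every connected $H$, one can compute in polynomial time such a tree of height at most $h=O(\log N)$ with the following property. Any demands that put load at most $H(C)$ on each tree edge $C$ can be routed in $H$ with loads at most $\alpha c(e)$, where $\alpha=\log^{O(1)}N$.*

We use one value $\alpha\ge1$ for both facts. By the max-flow min-cut theorem in $\mathcal T$, every $X$ has an extension with

$$\sum_{C\in\partial\hat X}H(C)\le\alpha H(X). \tag{5}$$

## V. Algorithm for Uniform Capacities

Let $W$ be a connected multigraph with unit capacities and at least two vertices, and let $\mathcal T$ be its tree from Fact 2. Each tree edge $C$ requests a random integer amount $z(C)$, where

$$0\le z(C)\le W(C),\qquad \mathbb E\,z(C)\le\eta\, W(C). \tag{6}$$

The requests may be arbitrarily correlated. We look for a subgraph of $W$ that supports them and contains each edge with probability not much more than $\eta$.

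### A. Proposed Sampling Algorithm

We use standard explicit expanders [23]. There is a constant $d$ such that, on any number $r$ of points, one can construct a multigraph of maximum degree at most $d$ in which every set of $s\le r/2$ points is crossed by at least $s$ edges. Put

$$\mu=2dh\alpha^2,\qquad \tau=6\mu+\log_2(2N),\qquad \sigma=\alpha\tau=\log^{O(1)}N .$$

> **Algorithm 1:** Sample$(W,\mathcal T,z)$
>
> 1. For each tree edge $C$, choose uniformly a set of $z(C)$ edges of $W$ crossing $C$. Each chosen edge creates a *port* of $C$, located at its end in $C$.
> 2. For each internal node $P$, join the ports of all tree edges incident with $P$ by an expander. Replacing every port by its location turns these expanders into a multigraph $Q$ on $V(W)$.
> 3. For each edge of $Q$, draw an independent spanning tree of $W$ by Fact 1 and take the tree path between its ends. Repeat this whole step until no edge of $W$ lies on more than $\tau$ paths.
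> 4. Return the union $F$ of the paths.

### B. Correctness and Approximation

*The cuts of $Q$ are large enough.* Fix $X\subseteq V(W)$. Extend it by putting an internal node in $\hat X$ exactly when more than half of the ports of its expander are located in $X$. Call a port *misplaced* at a node if exactly one of the node and the port's location lies in $\hat X$.

At most half of the ports at an internal node are misplaced. Their number is therefore at most the number of edges of that node's expander crossing $X$. No port is misplaced at a leaf. Every port of a tree edge in $\partial\hat X$ is misplaced at one end of that edge. Hence

$$\sum_{C\in\partial\hat X}z(C)\le Q(X). \tag{7}$$

*The cuts of $Q$ are not too large.* Fix a tree edge $C'$, and consider an edge of $Q$ crossing $C'$. It comes from the expander of some node $P$. This node is not in the subtree below $C'$, since otherwise all its ports would be located in $C'$.

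The end located in $C'$ is therefore a port of one of the at most $h$ tree edges $C\supseteq C'$. The edge of $W$ that created this port has one end in $C'$ and the other outside $C$, so it crosses $C'$.

Each port has degree at most $2d$. By (6), a given edge of $W$ is chosen for a given $C$ with probability at most $\eta$. Thus $Q(C')\le2dh\,W(C')$ always, and $\mathbb E\,Q(C')\le2dh\eta\,W(C')$. By (4) and (5), for every $X$,

$$Q(X)\le2dh\alpha\, W(X),\qquad \mathbb E\,Q(X)\le2dh\alpha\eta\, W(X). \tag{8}$$

*The paths.* Condition on $Q$ and consider one trial of Step 3. The number of paths through an edge $e$ is a sum of independent indicators. Its mean is at most $\mu$, by (3) and (8). Since $\tau\ge6\mu$, the Chernoff bound shows that it exceeds $\tau$ with probability at most $2^{-\tau}\le1/(2N)$. A trial thus succeeds with probability at least $1/2$, and conditioning on success at most doubles the mean. Averaging over $Q$ with the second bound in (8) gives

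$$\Pr[e\in F]\le2\mu\eta\le\sigma\eta.$$

Finally, $Q(X)\le\tau F(X)$ for every $X$. Let $D$ be demands with $D(C)\le z(C)$ for all $C$. By (4) and (7), $D(X)\le Q(X)\le\tau F(X)$. Applying (3) in $F$ routes $D$ with loads at most $\alpha\tau=\sigma$. We have proved the following.

**Theorem 1.** *Under (6), Alg. 1 includes each edge of $W$ in $F$ with probability at most $\sigma\eta$. In every outcome, any demands $D$ with $D(C)\le z(C)$ for all tree edges $C$ can be routed in $F$ with load at most $\sigma$ on each edge.*

## VI. Algorithm for General Capacities

### A. The Repair Problem

Fix an integer $\Lambda\ge2$. An *$L$-scale network* is a connected multigraph $H$ with two kinds of edges:

- *Active* edges have capacities in $\{1,\Lambda,\dots,\Lambda^{L-1}\}$. They are *thin* if their capacity is $1$, and *thick* otherwise.
- *Passive* edges have arbitrary positive capacities, and each is a bridge of $H$.

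A $0$-scale network has no active edges. Passive edges arise only inside the recursion.

A *stream* is a sequence of vertices with a positive rate. Each move in the sequence is either a *step* along an active edge or a *jump* between an arbitrary ordered pair of vertices. Jumps will represent hops that CN routers can make.

For a finite family of streams, define pair weights $Z$ by placing the rate of each stream on each of its jumps and on the pair formed by its two ends. Given a vector $y$ on the active edges, the family is *$y$-admissible* if

- its steps put load at most $y(e)$ on each active edge $e$, and
- $Z(X)\le H(X)$ for all $X$.

A *rerouting* replaces each stream by finitely many streams with the same first vertex, last vertex and total rate. The jumps of each new stream must form a subsequence of the original jumps. Thus a jump may be dropped, but never added or reversed.

The input to the repair problem is a random vector $y$ with

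$$y(e)\in\{0\}\cup[c(e),\infty),\qquad \mathbb E\,y(e)\le\varepsilon\, c(e). \tag{9}$$

Its entries may be unbounded and correlated. With $\gamma=8\sigma$, we seek a random set $Y$ of active edges with two properties.

**(P1)** A thin edge lies in $Y$ with probability at most $\gamma^L\varepsilon$, and a thick edge with probability at most $\Lambda\gamma^L\varepsilon$.

**(P2)** In every outcome, every $y$-admissible family has a rerouting whose steps use only edges of $Y$ and put load at most $\gamma^Lc(e)$ on each edge $e$.

### B. Proposed Recursive Algorithm

The algorithm replaces the thin edges by virtual edges of the next scale and solves the resulting problem. It then uses Alg. 1 to realize the virtual edges that were selected. A *block* is a component of the active subgraph with at least two vertices.

> **Algorithm 2:** Repair$(H,y)$
>
> 1. If $L=0$, return $\emptyset$.
> 2. For each block, form a unit-capacity multigraph $W$ with one copy of each thin edge and $\Lambda$ copies of each thick edge. Compute its tree $\mathcal T$ by Fact 2. Call a tree edge $C$ *wide* if a thick edge crosses $C$, and *narrow* otherwise.
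> 3. Form $H'$ from $H$ by deleting the thin edges and adding all these trees. A narrow $C$ becomes one passive edge of capacity $W(C)$. A wide $C$ becomes $n_C=\lceil W(C)/\Lambda\rceil$ parallel active *virtual* edges of capacity $\Lambda$.
> 4. Let $u(C)$ be the sum of $y(e)$ over the thin edges crossing $C$. Call $C$ *overloaded* if it is wide and $u(C)>W(C)$. On thick edges of $H$, put $y'=y$. On each virtual edge of $C$, put $y'=2u(C)/n_C$ if $C$ is overloaded, and $y'=0$ otherwise.
> 5. Compute $Y'=\text{Repair}(H',y')$, after dividing all capacities and $y'$ by $\Lambda$. Let $j_C$ be the number of virtual edges of $C$ in $Y'$, with $j_C=0$ for narrow $C$.
> 6. For each block, run Alg. 1 with $z(C)=\min\{W(C),\ \lceil u(C)\rceil+\Lambda j_C\}$.
> 7. Return the thick edges of $H$ in $Y'$, together with every edge that has a copy selected in Step 6.

### C. Correctness and Approximation

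We prove (P1) and (P2) by induction on $L$. For $L=0$, streams have no steps and there is nothing to prove. Let $L\ge1$. We describe $H'$ in the units of $H$.

*The recursive call is valid.* The graph $H'$ is connected and does not depend on $y$. The passive edges of $H$ remain bridges, because each block was modified only internally. A narrow tree edge is also a bridge, because no thick edge crosses it. The active capacities lie in $\{\Lambda,\dots,\Lambda^{L-1}\}$, and for $L=1$ every tree edge is narrow. After scaling, $H'$ is therefore an $(L-1)$-scale network.

A wide $C$ has $W(C)\ge\Lambda$, so

$$W(C)\le\Lambda n_C\le2W(C). \tag{10}$$

By (9), $\mathbb E\,u(C)\le\varepsilon W(C)$. On a virtual edge, (10) shows that $y'$ is either zero or at least $\Lambda$, and that $\mathbb E\,y'\le2\varepsilon\Lambda$. Thus $y'$ satisfies (9) with $2\varepsilon$ in place of $\varepsilon$.

Applying (4) to the thin edges of each block, and using (10), we also obtain

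$$H(\hat X\cap V(H))\le H'(\hat X)\qquad\text{for all }\hat X\subseteq V(H'). \tag{11}$$

*Proof of (P1).* Virtual edges are thin in the recursive call. By induction, each lies in $Y'$ with probability at most $2\gamma^{L-1}\varepsilon$. This is why the factor $\Lambda$ does not accumulate over the levels.

Since $u(C)$ is zero or at least one, $\lceil u(C)\rceil\le2u(C)$. Hence

$$\mathbb E\,z(C)\le(2+4\gamma^{L-1})\,\varepsilon W(C)\le6\gamma^{L-1}\varepsilon W(C).$$

By Theorem 1, each copy is selected with probability at most $6\sigma\gamma^{L-1}\varepsilon$. This proves the bound for thin edges. A thick edge has $\Lambda$ copies and may also lie in $Y'$. Its probability is at most $\Lambda(6\sigma+2)\gamma^{L-1}\varepsilon\le\Lambda\gamma^L\varepsilon$.

*Proof of (P2).* Fix an outcome and a $y$-admissible family. We transform it in three stages.

*1) Moving to the trees.* Replace each step on a thin edge by the path between its ends in the tree of its block. Then erase loops, so that no stream repeats a vertex. This only removes jumps, and each tree edge $C$ now has load at most $u(C)$.

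A narrow $C$ also has load at most $W(C)$. To see this, let $\hat X$ be one side of the bridge $C$ in $H'$, and put $X=\hat X\cap V(H)$. A stream uses $C$ at most once. If it does, then either one of its jumps crosses $X$, or its two ends are separated by $X$. By (11), the load on $C$ is at most

$$Z(X)\le H(X)\le H'(\hat X)=W(C).$$

Every tree edge that is not overloaded therefore has load at most $\min\{u(C),W(C)\}\le z(C)$.

*2) Applying the induction.* Relabel the moves along tree edges that are not overloaded as *temporary jumps*. Spread the moves along each overloaded $C$ evenly over its virtual edges, splitting streams as needed. The steps now put load at most $y'$ on the active edges of $H'$. For any $\hat X\subseteq V(H')$ and $X=\hat X\cap V(H)$, the new pair weights satisfy

$$Z'(\hat X)\le Z(X)+\sum_{C\in\partial\hat X}W(C)\le2H'(\hat X),$$

where the sum runs over the trees of all blocks.

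With its rates halved, the family is $y'$-admissible. Apply (P2) in $H'$ and double the rates again. We obtain a rerouting whose steps lie in $Y'$ and put load at most $2\gamma^{L-1}c(e)$ on each edge.

*3) Returning to $H$.* Regard the surviving temporary jumps and the steps on virtual edges as moves along tree edges again. By (10), $\Lambda j_C\le2z(C)$. The load on $C$ is thus at most

$$z(C)+2\gamma^{L-1}\Lambda j_C\le5\gamma^{L-1}z(C).$$

Each maximal run of such moves stays in one tree. It starts and ends at leaves, since stream ends, original jumps and thick edges involve only vertices of $H$. The ends of the runs in one tree therefore form demands $D$ with $D(C)\le5\gamma^{L-1}z(C)$.

Theorem 1 routes these demands through the selected copies, with load at most $5\sigma\gamma^{L-1}$ per copy. Substitute these routes for the runs, splitting streams as needed.

All steps now lie in $Y$, and the remaining jumps form a subsequence of the original ones. An edge $e$ has at most $c(e)$ copies, so its load is at most $(5\sigma+2)\gamma^{L-1}c(e)\le\gamma^Lc(e)$. This completes the induction.

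**Theorem 2.** *For every $L$-scale network and every random $y$ satisfying (9), Alg. 2 returns a set $Y$ satisfying (P1) and (P2). Here $\gamma=\log^{O(1)}N$, where $N$ bounds the sizes of the graphs in the recursion.*

### D. The Upgrade Order and Running Time

We now return to $G$. With $q$ as in (1), put

$$\Lambda=1+\Big\lceil e^{\sqrt{q\ln U}}\Big\rceil,\qquad L=1+\lceil\log_\Lambda U\rceil\le2+\sqrt{(\ln U)/q}.$$

Round each capacity up to a power of $\Lambda$. This gives an $L$-scale network $\hat G$ with all edges active and $c\le\hat c<\Lambda c$. Put

$$B=\Lambda\gamma^L,\qquad I=\lceil\log_2(m\Lambda U)\rceil,\qquad \Gamma=4m\alpha BI .$$

> **Algorithm 3:** Migration plan
>
> 1. Draw a spanning tree $T$ of $\hat G$ by Fact 1.
> 2. For $i=0,\dots,I-1$, call $e\in T$ *heavy* if $\ell_T(e)>2^i\hat c(e)$. Put $y(e)=\ell_T(e)/2^i$ on heavy edges and $y(e)=0$ elsewhere. Let $S_i$ consist of the ends of the edges returned by Repair$(\hat G,y)$. Put $S_I=\emptyset$.
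> 3. If $\sum_i2^i|S_i|>\Gamma$, start again.
> 4. Output $T$. List the nodes of $S_{I-1},S_{I-2},\dots,S_0$ in this order without repetition, followed by all other nodes.

*The ratio of $S_i$.* Fix $i<I$ and a traffic matrix with $\lambda^*(D)=1$. Counting both directions, $D(X)\le2\hat G(X)$ for all $X$.

For each pair $(s,t)$, create a stream of rate $D(s,t)/2^{i+2}$ along its path in $T$. Moves on heavy edges are steps, and all other moves are jumps. An edge $e\in T$ carries at most $\ell_T(e)/2^{i+1}$. This is at most $y(e)$ if $e$ is heavy, and at most $\hat c(e)/2$ otherwise. The jumps and the end pairs each contribute at most $\hat G(X)/2$ to $Z(X)$. The family is therefore $y$-admissible.

Take the rerouting from Theorem 2. Both ends of every step lie in $S_i$. So a stream destined for $t$ can leave a node $u\notin S_i$ only by an original jump, and that jump leads to $\mathrm{next}_T(u,t)$.

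Multiplying the rates by $2^{i+2}$ thus gives a feasible solution of (2), with link loads at most $2^{i+2}(\gamma^L+\frac12)\hat c(e)$. Hence

$$\rho(T,S_i)\le6B\,2^i. \tag{12}$$

This also holds for $i=I$, because then no edge is heavy and no rerouting is needed.

*The sizes.* By Fact 1, $y$ satisfies (9) with $\varepsilon=\alpha/2^i$. By (P1), $\mathbb E|S_i|\le2m\alpha B/2^i$. Markov's inequality shows that each attempt passes Step 3 with probability at least $1/2$.

Given $0\le k\le n$, let $i$ be the least integer with $2^i>\Gamma/(k+1)$, or $I$ if that is smaller. Since $\Gamma\ge k+1$, we have $i\ge0$ and $2^i\le2\Gamma/(k+1)$. The set $\bigcup_{j\ge i}S_j$ is either empty or of size at most $\Gamma/2^i<k+1$. So the first $k$ nodes of the order contain $S_i$. By (12), their ratio is at most

$$48\,\alpha IB^2\cdot\frac{m}{k+1}.$$

*The parameters.* A recursive call at most doubles the number of vertices. It multiplies the number of edges by $O(h)$, by (10) and because each edge of $W$ crosses at most $2h$ sets $C$. All graphs therefore have at most $2^Ln$ vertices and $m\Lambda\cdot O(h)^L$ edges, with $h=O(\log(nU))$.

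We may thus take $N=(nU)^{O(1)}$. Then $\alpha$, $\gamma$ and $I$ are all $e^{O(q)}$, and $48\alpha IB^2$ has the form (1). We arrive at the main result.

**Theorem 3.** *Let $G$ be a connected network with $n$ nodes, $m$ links and symmetric capacities in $[1,U]$. In expected time polynomial in $n$ and $U$, Alg. 3 finds a spanning tree $T$ and an order $v_1,\dots,v_n$ of the nodes such that*

$$\rho\big(T,\{v_1,\dots,v_k\}\big)\le\beta\,\frac{m}{k+1}\qquad\text{for all }0\le k\le n,$$

*where $\beta$ is given by (1).*

The two modes of [1] need no further construction. Fixing the source redirection of an optimal solution produces a traffic matrix, to which Theorem 3 applies. A uniform barrier merely scales all capacities. In the hybrid mode, the background traffic and the optimally routed SDN traffic each have utilization at most the joint optimum, and we reroute only the latter.

**Corollary 1.** *In the setting of Theorem 3, allow each request to be split among a given set of sources. The same deployment has ratio at most $\beta m/(k+1)$ under a uniform barrier. With any fixed background loads, it has ratio at most $1+\beta m/(k+1)$.*

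## VII. Performance Limits

In this section, CN nodes may use any static destination-based splitting tables. We require only that the tables be *loop free*: for each destination, the arcs on which CN nodes forward contain no directed cycle. This includes OSPF with equal splitting under any positive weights.

### A. Planar Networks

We replicate the example of [7]. Take $k+1$ upper paths with $r\ge2$ nodes each, and one lower path with $(k+1)r$ nodes. Give all path links capacity $r$. Join the upper nodes to the lower nodes, in order, by unit-capacity rungs. Then $m<3(k+1)r$ and $U=r$.

Fix a lower node $t$. Some upper path contains no SDN node. Each of its $r-1$ links carries traffic for $t$ in at most one direction. So one of its $r$ nodes sends all traffic for $t$ over its own rung. A demand of $r$ from this node causes utilization at least $r$. Spreading it over the $r$ rungs of that path achieves utilization $1$.

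**Theorem 4.** *For every $k\ge0$, there are arbitrarily large planar networks with symmetric capacities, maximum degree three and $U\le n$, in which any $k$ SDN nodes and any static loop-free CN tables have competitive ratio greater than $m/(3(k+1))$.*

### B. Equal Capacities

Let $G$ be a 3-regular unit-capacity expander, so that $G(X)\ge\phi\min\{|X|,n-|X|\}$ for a fixed $\phi>0$. By (3) and the $O(\log n)$ form of Fact 1, every partial permutation of unit demands has $\lambda^*=O(\log n)$.

Suppose that each CN node has one next hop per destination. Call a pair $(s,t)$ *untouched* if its traffic reaches $t$ without being forwarded by an SDN node. Pairs $(t,t)$ count as untouched.

If at least $n^2/2$ pairs are touched, one of the $n$ cyclic shifts of the nodes contains at least $n/2$ touched pairs. Their traffic leaves the SDN nodes over at most $3k$ arcs, so the utilization is at least $n/(6k)$.

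Otherwise we follow Borodin and Hopcroft [21]. Let $n$ be large and put $g=\lfloor\sqrt{n/12}\rfloor$. The untouched sources for $t$ form a tree rooted at $t$. Call a node *large for $t$* if its subtree has at least $g$ nodes. If $x_t$ nodes are large for $t$, this tree has at most $g+3gx_t$ nodes. Therefore

$$\sum_tx_t\ge\frac{n^2/2-ng}{3g}\ge\frac{n^2}{12g}\ge ng.$$

Some node $v$ is thus large for $g-1$ destinations other than itself. Greedily choose distinct sources for them in the subtrees of $v$. All $g-1$ unit demands must leave $v$, giving utilization at least $(g-1)/3$.

**Theorem 5.** *On every 3-regular unit-capacity expander, any $k\ge1$ SDN nodes and any static loop-free CN tables with single next hops have competitive ratio $\Omega(\min\{\sqrt n,\,n/k\}/\log n)$.*

### C. Directed Networks

We use the network of Azar *et al.* [22]. It has $r\ge2$ hubs, each with a unit arc to $t$. For every pair of hubs there is a source with unit arcs to both. Thus $m=r^2$.

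If $k\le r(r-1)/4$, at least $r(r-1)/4$ sources are CN nodes. Each sends at least half of its traffic to one preferred hub, and some hub is preferred by at least $(r-1)/4$ of them. Unit demands at these sources put load at least $(r-1)/8$ on that hub's arc. Sending each demand through its other hub achieves utilization $1$.

**Theorem 6.** *For every $r\ge2$, there is a unit-capacity directed network with $m=r^2$ arcs in which any $k\le r(r-1)/4$ SDN nodes and any static CN tables have competitive ratio at least $(\sqrt m-1)/8$.*

## VIII. Concluding Remarks

For symmetric networks with polynomially bounded capacities, the worst-case price of upgrading only $k$ routers is $m/(k+1)$, up to a factor $n^{o(1)}$. One setting of OSPF weights and one upgrade order attain this bound at every stage of a migration, without any knowledge of the traffic.

We have not shown that $\beta$ can be made polylogarithmic for polynomial capacities, or that it can be made independent of $U$. The bounds are asymptotic and concern link utilization only. Controlling path lengths and tolerating link failures with the same static CN configuration remain open.
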